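# Bounds on the Capacity of Wiener Phase Noise Channels with the Best Linear Sampling Receiver

Claude

*Autonomous unpublished manuscript*

**Abstract.** The continuous-time Wiener phase noise channel is considered with rectangular pulses, a fixed linewidth and an average power constraint. The receiver keeps on average $L$ linear projections per symbol. The projections are arbitrary and may depend on the signal-to-noise ratio (SNR), but they are fixed before transmission. The best capacity pre-log is shown to be $5L/12$ for fixed $L\le1$ and $7/12$ for every fixed $L\ge2$. Uniformly in $L\ge2$, the capacity is $\frac7{12}\log\mathsf{SNR}+\frac12\log\min\{L,\mathsf{SNR}^{1/3}\}+O(\log\log\mathsf{SNR})$. Integrate-and-dump windows of two lengths attain these values. For $1<L<2$ the pre-log is determined to within $1/15$.

## I. Introduction

A receive filter turns the phase noise of an oscillator into amplitude noise [1]. A short filter reduces this effect, but it also collects less energy. The rate that can be sent over a phase noise channel therefore depends on how the waveform is converted into samples.

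Most high-SNR results for Wiener phase noise assume that each symbol interval is cut into $L=\lceil\mathsf{SNR}^\alpha\rceil$ equal integrate-and-dump windows. For a simplified model that neglects the amplitude noise, the pre-log is at most $(1+\alpha)/2$ [2], and it equals $\min\{(1+\alpha)/2,3/4\}$ for $0\le\alpha\le1$ [3]. For the complete model, amplitude modulation gives pre-log $1/2$ at $\alpha=1/3$ [4], and $\min\{2\alpha,(1+\alpha)/2,3/4\}$ is achievable [5]. The last bound vanishes for fixed $L$, and for $L=1$ it is noted in [2], on the basis of [6], that the pre-log is zero.

In [2] the channel is first written as an infinite-dimensional multiple-input multiple-output channel in an arbitrary basis. The basis is then chosen so that one parameter sets both the number of samples and the time resolution. We ask what happens if only the number of samples is limited and the basis is optimized. For rectangular pulses, the best pre-log turns out to be $5/12$ with one sample per symbol and $7/12$ with two. No larger fixed number of samples improves it. We also find the pre-log for $L<1$ and for growing $L$, while a gap remains for $1<L<2$. The upper bounds hold for every non-adaptive linear receiver, including those that mix arbitrarily many symbols.

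Samplers were optimized for time-invariant Gaussian channels in [7], and oversampling was shown to raise the pre-log of block-fading channels in [8]. Our proofs borrow the duality bound of [6], the determinant argument that counts rows of large leverage in [9], and the use of Bézout's theorem in entropy bounds from [10].

Sec. II gives the model. Sec. III and Sec. IV derive the lower and upper bounds, which are discussed in Sec. V. Sec. VI concludes, and the Appendix proves the main lemma.

*Notation:* $\mathsf E$, $\mathsf h$, $I$ and $\mathsf D$ denote expectation, differential entropy, mutual information and relative entropy, in nats. We write $P=\mathsf{SNR}$ and always take $P$ large. The letter $C$ denotes positive constants that may change between lines and do not depend on $P$, $L$, the block length, the receiver or the input. The conjugate transpose is $v^\dagger$, and $\succeq$ is the semidefinite order.

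## II. System model

The received waveform is
$$Y(t)=X(t)e^{j\Theta(t)}+W(t),\qquad 0\le t\le M,$$
where $W$ is circularly symmetric white Gaussian noise with unit spectral density. The phase is $\Theta(t)=\Theta(0)+\gamma B(t)$, where $B$ is a standard Wiener process, $\Theta(0)$ is uniform and $\gamma>0$ is fixed. The input, $W$, $B$ and $\Theta(0)$ are independent.

### A. Signals

The input equals $X_k$ on the $k$-th symbol interval $[k-1,k)$, and
$$\frac1M\sum_{k=1}^M\mathsf E|X_k|^2\le P. \tag{1}$$

### B. Receivers with a Finite Sampling Rate

A receiver of rate $L>0$ consists of $N\le LM$ orthonormal functions $\phi_n\in\mathcal L^2[0,M]$. With $\Pi f=(\int f\phi_n^\star)_{n=1}^N$, its output is
$$\mathbf Y=\Pi(Xe^{j\Theta})+\mathbf W,\qquad \mathbf W\sim\mathcal{CN}(0,\mathrm I_N).$$
Any $N$ samples of square-integrable linear filters can be brought to this form by orthonormalization. The capacity is defined as
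$$\mathsf C(L,P)=\limsup_{M\to\infty}\frac1M\sup I(X_1^M;\mathbf Y),$$
where the supremum is over all receivers of rate $L$ and all inputs that satisfy (1).

## III. Lower bound on capacity

Let the $X_k$ be iid, with $|X_k|^2$ uniform on $[P/2,P]$ and an independent uniform phase. Let $\mathbf A$ be the vector of amplitudes, and let $\Delta_k=\angle X_{k+1}-\angle X_k$ modulo $2\pi$. The amplitudes and phase differences are mutually independent, so
$$I(X_1^M;\mathbf Y)\ge\sum_k I(|X_k|^2;\mathbf Y)+\sum_k I(\cos\Delta_k;\mathbf Y\mid\mathbf A).\tag{2}$$
If a real variable $U$ can be estimated from $\mathbf Y$ with mean square error $v$, then $I(U;\mathbf Y)\ge\mathsf h(U)-\frac12\log(2\pi ev)$. We apply this with disjoint integrate-and-dump windows of two kinds. A *wide* window has length $P^{-1/3}$ and lies within one symbol interval. A *narrow* window has length $2P^{-1/2}$ and is centered at an integer.

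For the *amplitude channel* we use the energy statistic of [4], [5]. A wide window of length $d=P^{-1/3}$ gives $Y=\sqrt d\,X_kF+W$, where $F$ is the average of $e^{j\Theta}$ over the window. Since
$$0\le1-|F|^2\le\frac1{2d^2}\iint(\Theta(t)-\Theta(t'))^2\,dt\,dt',$$
we have $\mathsf E|F|^2\ge1/2$ and $\operatorname{Var}|F|^2\le Cd^2$. Hence
$$\operatorname{Var}(|Y|^2\mid X_k)\le C(P^2d^4+Pd)\le CP^{2/3}.$$
The energies of $\ell$ such windows are independent given $X_k$. Their sum yields an estimate of $|X_k|^2$ with mean square error at most $CP^{4/3}/\ell$, so
$$I(|X_k|^2;\mathbf Y)\ge\tfrac13\log P+\tfrac12\log\ell-C.\tag{3}$$

For the *phase channel*, the output of a narrow window at time $k$, multiplied by $\sqrt2P^{1/4}$, equals $e^{j\Theta(k)}(X_k+X_{k+1})$ plus an error with fourth moment at most $CP$. Given $\mathbf A$, its squared modulus determines $\cos\Delta_k$ with mean square error at most $CP^{-1/2}$.

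Alternatively, take two wide windows that meet at time $k$. Their outputs, multiplied by $P^{1/6}$, equal $e^{j\Theta(k)}X_k$ and $e^{j\Theta(k)}X_{k+1}$ plus errors with fourth moments at most $CP^{4/3}$. The product of one output with the conjugate of the other determines $\cos\Delta_k$ with mean square error at most $CP^{-1/3}$. As $\mathsf h(\cos\Delta_k)$ is finite,
$$I(\cos\Delta_k;\mathbf Y\mid\mathbf A)\ge\begin{cases}\frac14\log P-C&\text{with a narrow window},\\ \frac16\log P-C&\text{with two wide windows}.\end{cases}\tag{4}$$

We insert (3) and (4) into (2). Two wide windows at every second integer give pre-log $\frac13+\frac1{12}=\frac5{12}$ at rate $1$. Adding narrow windows at the other integers gives $\frac{13}{24}$ at rate $\frac32$. For $L\ge2$, use a narrow window at every interior integer and $\ell=\min\{\lfloor L\rfloor-1,\lfloor P^{1/3}/2\rfloor\}$ wide windows in the middle of every symbol. This gives
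$$\mathsf C(L,P)\ge\tfrac7{12}\log P+\tfrac12\log\min\{L,P^{1/3}\}-C.\tag{5}$$
Time sharing among these receivers and an idle one gives, for $0<L\le2$,
$$\mathsf C(L,P)\ge\tfrac1{12}\min\{5L,\ 2+3L,\ 5+L\}\log P-C.\tag{6}$$

## IV. Upper bounds on capacity

From now on, let
$$A=\sqrt{P\log P},\qquad\delta=A^{-2/3}.$$

### A. Amplitude Changes Hidden by the Phase Noise

Both bounds use the fact that, behind any linear receiver, the phase noise can imitate a relative amplitude change of about $\delta/\sqrt L$. The following precise form is proved in the Appendix.

**Lemma 1.** *Let $L\ge1$ and $N\le LM$. Let $\mathcal K$ be a union of symbol intervals, and let $T:\mathcal L^2[0,M]\to\mathbb C^N$ be bounded and linear, with $\|Tf\|\le A\|f\|$ for $f$ supported in $\mathcal K$. There is a distribution $Q$, determined by $(T,\mathcal K,A,\gamma)$, with the following property. Suppose that:*

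- *$\beta$ is a deterministic real Lipschitz function that vanishes at the integers, with $\beta'=0$ at distance more than $\delta$ from them;*
- *$u=\sum_lg_lu_l$ is a finite sum, where the real random variables $g_l$ are independent of all noises and $\mathsf E[g_lg_{l'}]=1\{l=l'\}$;*
- *the $u_l$ are deterministic complex functions, supported in $\mathcal K$ and Lipschitz within each symbol interval, with $\sum_l|u_l|^2\le\varepsilon^2$.*

*Let $V_l=\sum_k\int_{k-1}^k|u_l'|$ and $s=e^{j(\Theta+\beta)}$. With an independent copy $\widetilde W$ of the white noise and any function $\rho$ of $(g,\Theta,\widetilde W)$, set*
$$\mathbf Y=T((1+u)s)+\rho+\mathbf W,\qquad S=s+\sqrt\delta\,\widetilde W.$$
*Then*
$$\mathsf E\,\mathsf D(P_{\mathbf Y,S|g}\|Q)\le C\Big[M+\int\beta'^2+\mathsf E\|\rho\|^2+\frac{\log A}{\delta^2}\Big(\varepsilon^2LM\log A+\sum_lV_l^2\Big)\Big].$$

### B. Two or More Samples per Symbol

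Let $\varepsilon=\max\{\delta/(\sqrt L\log A),\,1/A\}$. If $1\le|x_k|\le A$, round the amplitude down to a power of $1+\varepsilon$ and the phase to the nearest multiple of $2\pi/\lceil\sqrt A\rceil$. This gives $\hat x_k$ with
$$x_k=\hat x_k(1+\varepsilon_k)e^{j\beta_k},\qquad 0\le\varepsilon_k\le\varepsilon,\qquad|\beta_k|\le\pi/\sqrt A .$$
Let $\mathcal K$ be the union of these symbol intervals. Round every other $x_k$ to the nearest Gaussian integer. The description $\hat X$ consists of $\mathcal K$ and the rounded values.

A symbol with $|x_k|>A$ can be described with $C\log|x_k|\le C|x_k|^2A^{-2}\log A$ nats. By (1), the symbols outside $\mathcal K$ cost at most $CM$ nats on average. Thus
$$H(\hat X)\le M\log\big(C\varepsilon^{-1}\sqrt A\log A\big).\tag{7}$$

Fix $x$ and apply Lemma 1 with $Tf=\Pi(\hat xf)$. On the $k$-th interval, if it lies in $\mathcal K$, take
$$\beta(t)=\beta_k\min\{1,A\operatorname{dist}(t,\mathbb Z)\},\qquad u(t)=\varepsilon_k,$$
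and take both to be zero elsewhere. Here $u$ has a single term, with $g_1=1$ and $V_1=0$. The output has the required form with
$$\rho=\Pi\big((x-\hat x(1+u)e^{j\beta})e^{j\Theta}\big).$$
In each interval of $\mathcal K$ we have $\beta(t)=\beta_k$ except for a time $2/A$. Hence $\|\rho\|^2\le CM$ and $\int\beta'^2\le CM$. If $\varepsilon=1/A$, take $u=0$ instead, which preserves $\|\rho\|^2\le CM$. In both cases $\mathsf D(P_{\mathbf Y|x}\|Q_{\hat x})\le CM$, where $Q_{\hat x}$ is the $\mathbf Y$-marginal of $Q$. Therefore
$$I(X_1^M;\mathbf Y)\overset{(a)}\le H(\hat X)+I(X_1^M;\mathbf Y\mid\hat X)\overset{(b)}\le H(\hat X)+CM,$$
where $(a)$ is the chain rule and $(b)$ is the duality bound with output distribution $Q_{\hat X}$. With (7) we obtain
$$\mathsf C(L,P)\le\tfrac7{12}\log P+\tfrac12\log\min\{L,P^{1/3}\}+3\log\log P+C.\tag{8}$$

### C. Fewer than Two Samples per Symbol

Let $L\le2$. Fix an integer $m_0\ge2$, and set $\eta=1/m_0$ and $\kappa=P^{-\eta}$. In this subsection constants may depend on $m_0$, and $\lesssim$ hides an additive term $CM\log\log P$. We write $X$ for $X_1^M$.

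We use the following maximum entropy bound. If $U=\sum_i\zeta_iv_i$ with deterministic $v_i\in\mathbb C^N$, and $K\succeq\sum_iv_iv_i^\dagger$ is invertible, then $U^\dagger K^{-1}U\le\sum_i|\zeta_i|^2$. Hence
$$\mathsf h(U)\le\log\det(\pi K)+\sum_i\mathsf E|\zeta_i|^2.\tag{9}$$

*1) Splitting the phase noise.* Cut each symbol interval at the distances $\kappa,\kappa^2,\dots,\kappa^{m_0}$ from both ends. For $1\le m\le m_0$, consider the continuous real functions that vanish outside $(k-1,k)$ and are polynomials of degree at most $m$ between the cuts. Choose a basis that is orthonormal for $\int f'g'$, and multiply it by $\kappa^m$. Let $\mathcal B_k$ be the list of all members of these $m_0$ scaled bases.

Let $e_b(t)=(1-|t-b|)^+$ for $b=0,\dots,M$. Let $\mathcal F_k$ consist of $\mathcal B_k$ and the restrictions of $e_{k-1}$ and $e_k$ to the $k$-th interval. It has at most $C$ members, each with $|f|\le1$ and $\int_{k-1}^k|f'|\le1$.

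With iid standard Gaussian coefficients $\theta$, define
$$\Psi=\kappa\sum_b\theta_be_b+\sum_k\sum_{f\in\mathcal B_k}\theta_ff=\sum_{m=1}^{m_0}\kappa^m\Psi_m,$$
where the last sum groups the terms by their scale factor. The covariance operator of $\Psi'$ has norm at most $6\kappa^2\le\gamma^2/2$. Since $\Theta(0)$ is uniform, we may therefore write $\Theta=\Theta_1+\Theta_2+\Psi$ modulo $2\pi$ with independent terms. Here $\Theta_1$ is Wiener phase noise with parameter $\gamma/\sqrt2$, and $\Theta_2$ is Gaussian.

We reveal $\Theta_2$ to the receiver and absorb $e^{j\Theta_2}$ into the $\phi_n$, which remain orthonormal. It thus suffices to treat $\Theta=\Theta_1+\Psi$.

*2) Raising the additive noise.* Let $a_k$ be the least power of two that is at least $\max\{1,|X_k|\}$. By (1), $H(a_1^M)\lesssim0$. Call $k$ *regular* if $1<a_k\le A$. Let $S=e^{j\Theta_1}+\sqrt\delta\,\widetilde W$ and $\varepsilon=\delta/\log A$. With iid $g_f\sim\mathcal{CN}(0,1)$, set
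$$\mathbf Z=\varepsilon\sum_{k\text{ regular}}a_k\sum_{f\in\mathcal F_k}g_f\,\Pi(fS).$$
With $\Omega=(a_1^M,S,\Theta_1)$, we have
$$\begin{aligned}I(X;\mathbf Y)&\overset{(a)}\lesssim I(X;\mathbf Y+\mathbf Z\mid g,a_1^M,S)\\&\overset{(b)}\le I(X;\mathbf Y+\mathbf Z\mid a_1^M,S)+I(g;\mathbf Y+\mathbf Z\mid X,S)\\&\overset{(c)}\le I(X;\mathbf Y+\mathbf Z\mid\Omega)+I(g;\mathbf Y+\mathbf Z,S\mid X,\Psi)\\&\overset{(d)}\lesssim I(X;\mathbf Y+\mathbf Z\mid\Omega).\end{aligned}\tag{10}$$
Step $(a)$ reveals $a_1^M$ and variables independent of $X$, and $(b)$ is the chain rule. Step $(c)$ holds because $(S,\Theta_1)$ is independent of $X$, and $g$ is independent of $(X,\Psi)$.

Step $(d)$ is Lemma 1 for the phase $\Theta_1$. Take $\mathcal K$ to be the regular intervals, $Tf=\Pi(xe^{j\Psi}f)$, $\beta=0$, and
$$u=\varepsilon\sum_{k,f}g_f\frac{a_k}{x_k}fe^{-j\Psi},\qquad\rho=\varepsilon\sqrt\delta\sum_{k,f}g_fa_k\Pi(f\widetilde W).$$
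Split each $g_f$ into real and imaginary parts. Since $a_k\le2|x_k|$, we have $\sum_l|u_l|^2\le C\varepsilon^2$, and the mean of $\sum_lV_l^2$ over $\Psi$ is at most $C\varepsilon^2M$. Also
$$\sum_{k,f}\mathsf E\|\Pi(f\widetilde W)\|^2=\sum_{k,f}\sum_n\int|f\phi_n|^2\le CN,\tag{11}$$
so $\mathsf E\|\rho\|^2\le C\varepsilon^2\delta A^2N\le CM$. The bound of the lemma is thus at most $CM$ on average.

*3) A polynomial channel.* Given $\Omega$, the noise $\mathbf W+\mathbf Z$ is circularly symmetric Gaussian with a covariance $\Gamma\succeq\mathrm I$. Multiply the output by $\Gamma^{-1/2}$, and write $v_f=\Gamma^{-1/2}\Pi(fe^{j\Theta_1})$. Note that $\|v_f\|\le\|f\|$.

Expand $\exp(j\sum_mz^m\Psi_m)$ in $z$ up to order $m_0$, and put $z=\kappa$. The remainder has second moment at most $CP^{-2}$ at every time. The coefficient of $z^m$ is continuous and piecewise polynomial of degree at most $m$, so it can be expanded in the $e_b$ and the $m$-th bases. The Taylor polynomial is therefore
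$$\sum_b\zeta_be_b+\sum_k\sum_{f\in\mathcal B_k}\zeta_ff .$$
The $\zeta$'s are polynomials in $\theta$ of degree at most $m_0$, with linear parts $j\kappa\theta_b$ and $j\theta_f$. Each involves only the at most $C$ variables of its own or adjacent intervals. The product rule bounds the supremum and the derivative energy of each Taylor coefficient on a symbol interval by a fixed polynomial in these variables. Hence $\mathsf E|\zeta|^2\le C$.

Let $w_b(x)$ be the sum of $x_kv_f$ over the at most two restrictions $f$ of $e_b$ to regular intervals $k$. Split the whitened noise into independent halves $\mathbf W_1,\mathbf W_2\sim\mathcal{CN}(0,\mathrm I/2)$, and define
$$\bar{\mathbf Y}=\sum_b\zeta_bw_b(X)+\sum_{k\text{ regular}}\ \sum_{f\in\mathcal B_k}\zeta_fX_kv_f+\mathbf W_1 .$$
The rest of the output is $\mathbf U+\mathbf W_2$, where $\mathbf U$ contains the Taylor remainder and the terms of the other symbols. Then
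$$I(X;\mathbf Y+\mathbf Z\mid\Omega)\le I(X;\bar{\mathbf Y}\mid\Omega)+\mathsf h(\mathbf U+\mathbf W_2\mid\Omega)-\mathsf h(\mathbf W_2)\lesssim I(X;\bar{\mathbf Y}\mid\Omega).\tag{12}$$
The last step is (9) with $K=\mathrm I+\sum a_k^2v_fv_f^\dagger$, summed over non-regular $k$ and $f\in\mathcal F_k$. Indeed $\log\det K\le C\sum_{k\text{ non-regular}}\log(1+a_k^2)$, whose mean is at most $CM$ by (1).

*4) Three entropy bounds.* With sums over regular $k$, let
$$K_0=\mathrm I+\sum_ka_k^2\sum_{f\in\mathcal B_k}v_fv_f^\dagger,\qquad K_1=\mathrm I+\sum_ka_k^2\sum_{f\in\mathcal F_k}v_fv_f^\dagger,$$
$$K(x)=K_0+\sum_bw_b(x)w_b(x)^\dagger .$$
Denote their log-determinants by $D_0$, $D_1$ and $D(x)$. We claim that
$$\mathsf h(\bar{\mathbf Y}\mid\Omega)\lesssim\mathsf ED_1,\tag{13}$$
$$\mathsf h(\bar{\mathbf Y}\mid\Omega)\lesssim\mathsf E[2D(X)-D_0],\tag{14}$$
$$\tfrac12\mathsf ED(X)-\eta N\log P\lesssim\mathsf h(\bar{\mathbf Y}\mid X,\Omega).\tag{15}$$
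The bound (13) follows directly from (9).

For (14), note that $w_b(x)$ lies in a space $\mathcal P_b$ of dimension at most two that is determined by $\Omega$. Start from $K=K_0$. For $b=0,\dots,M$, set
$$\lambda_b=\lceil\log(1+w_b^\dagger K^{-1}w_b)\rceil,$$
and add $e^{\lambda_b}\sum_ooo^\dagger$ to $K$. Here $o$ runs over a basis of $\mathcal P_b$ that is orthonormal for the form $K^{-1}$.

The added matrix dominates $w_bw_b^\dagger$, and it raises $\log\det K$ by at most $2\lambda_b+2$. Before step $b$ we thus have $K\succeq K_0+\sum_{b'<b}w_{b'}w_{b'}^\dagger$. The matrix determinant lemma then gives $\sum_b\lambda_b\le D(x)-D_0+M+1$. The final $K$ therefore satisfies
$$K\succeq K(x),\qquad\log\det K\le2D(x)-D_0+CM.$$
It is determined by $\Omega$ and the integers $\lambda_b\le C\log P$, whose joint entropy is $\lesss\!\!\!im0$ in the sense that it is at most $CM\log\log P$. Conditioning on them and applying (9) proves (14).

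For (15), fix $(x,\Omega)$ and view $\bar{\mathbf Y}\in\mathbb R^{2N}$ as a polynomial in the at most $CM$ real variables $(\theta,\mathbf W_1)$. At $\theta=0$ its Jacobian consists of an identity block and columns $n_i$ of the forms $j\kappa w_b$ and $jx_kv_f$. Let $\Lambda=\sum n_in_i^T$ and $\Lambda'=\sum(jn_i)(jn_i)^T$ as real matrices. They are orthogonally similar, so
$$\det(\mathrm I+\Lambda)^2\ge\det(\mathrm I+\Lambda+\Lambda')=\det\nolimits_{\mathbb C}\Big(\mathrm I+\sum n_in_i^\dagger\Big)^2\ge\big((\kappa^2/4)^Ne^{D(x)}\big)^2.$$
By the Cauchy–Binet formula, some $2N\times2N$ minor $J(\theta)$ of the Jacobian satisfies
$$\log|J(0)|\ge\tfrac12D(x)-\eta N\log P-CM.$$

Each variable occurs in at most $C$ columns, so $J$ has degree at most $C$ in each variable. A standard Gaussian $\xi$ satisfies $\mathsf E\log|1-\xi/z|\ge-C$ for all complex $z\ne0$. Factoring $J$ in one variable at a time thus gives $\mathsf E\log|J(\theta)|\ge\log|J(0)|-CM$.

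Now condition on all variables except the $2N$ that index the columns of the minor. By Bézout's theorem, each output value has at most $m_0^{2N}$ preimages with $J\ne0$. The change of variables formula gives
$$\mathsf h(\bar{\mathbf Y}\mid x,\Omega)\ge\mathsf E\log|J(\theta)|-2N\log m_0-CN,$$
which proves (15).

Weighting (13) by $3/4$ and (14) by $1/4$, and then using (15), eliminates $D(X)$:
$$I(X;\bar{\mathbf Y}\mid\Omega)\lesssim\tfrac14\mathsf ED_1+\tfrac12\mathsf E\big[D_1-\tfrac12D_0\big]+\eta N\log P.\tag{16}$$

*5) Two determinant bounds.* We use $\log\det K\le N\log(\operatorname{tr}K/N)$ and $N\log(M/N)\le M$.

Since $\Gamma\succeq\varepsilon^2a_k^2\Pi(fS)\Pi(fS)^\dagger$ for regular $k$, we have
$$a_k^2\|v_f\|^2\le2\varepsilon^{-2}+2\delta A^2\|\Pi(f\widetilde W)\|^2.$$
By (11), $\mathsf E\operatorname{tr}K_1\le CM\varepsilon^{-2}$, and Jensen's inequality gives
$$\mathsf ED_1\lesssim\tfrac23N\log P.\tag{17}$$

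Next, let $f$ be a restriction of $e_b$ to a regular interval $k$. On that interval put $t_i(t)=(1-|t-b|/\kappa^i)^+$ and $d_i=t_{i-1}-t_i$, so that
$$f=t_{m_0}+\sum_{i=1}^{m_0}d_i .$$
The function $d_i$ vanishes at both ends, is linear between the cuts, and has $\int d_i'^2\le4\kappa^{-i}$. Expanding it in the first scaled basis shows that $v=a_kv_{d_i}$ satisfies $v^\dagger K_0^{-1}v\le4\kappa^{-i-2}$. Its support has length $\kappa^{i-1}$, so $\|v\|^2\le A^2\kappa^{i-1}$. By the Cauchy–Schwarz inequality,
$$v^\dagger K_0^{-1/2}v\le\|v\|\,(v^\dagger K_0^{-1}v)^{1/2}\le2A\kappa^{-3/2}.$$
Moreover $a_k^2\|v_{t_{m_0}}\|^2\le\log P$ and $\operatorname{tr}K_0^{1/2}\le(N\operatorname{tr}K_0)^{1/2}\le CMA$. The matrix $K_0^{-1/4}K_1K_0^{-1/4}$ therefore has trace at most $CMA\kappa^{-3/2}$, and
$$D_1-\tfrac12D_0\lesssim\tfrac12(1+3\eta)N\log P.\tag{18}$$

Combining (10), (12) and (16)–(18) gives $I(X;\mathbf Y)\lesssim(\frac5{12}+2\eta)N\log P$. Since $m_0$ is arbitrary, for fixed $L\le2$ we have
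$$\limsup_{P\to\infty}\frac{\mathsf C(L,P)}{\log P}\le\frac{5L}{12}.\tag{19}$$

## V. Discussion

The bounds (5), (6), (8) and (19), with the monotonicity of $\mathsf C$ in $L$, prove the following.

**Theorem 1.** *Consider the channel of Sec. II, with rectangular pulses, fixed $\gamma>0$ and non-adaptive linear receivers.*

1. *For fixed $0<L\le1$, the ratio $\mathsf C(L,P)/\log P$ tends to $5L/12$ as $P\to\infty$.*
2. *There are constants $C$ and $P_0$, depending only on $\gamma$, such that for all $L\ge2$ and $P\ge P_0$,*
$$-C\le\mathsf C(L,P)-\tfrac7{12}\log P-\tfrac12\log\min\{L,P^{1/3}\}\le3\log\log P+C.$$
3. *For fixed $1<L<2$, every limit point of $\mathsf C(L,P)/\log P$ lies between $\frac1{12}\min\{2+3L,5+L\}$ and $\frac1{12}\min\{5L,7\}$.*

The table compares the optimal pre-log with the known results for equal windows.

| Samples per symbol | Equal windows [2], [5] | Best linear receiver |
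|---|---|---|
| $1$ | $0$ | $5/12$ |
| fixed $L\ge2$ | no positive lower bound | $7/12$ |
| $\lceil P^\alpha\rceil$, $0<\alpha\le1/3$ | at least $2\alpha$ | $7/12+\alpha/2$ |
| $\lceil P^\alpha\rceil$, $1/3\le\alpha\le1/2$ | at least $(1+\alpha)/2$ | $3/4$ |

Two samples per symbol thus give the pre-log that the scheme of [5] reaches with $P^{7/24}$ samples. For $0<\alpha<1/2$ the optimal pre-log even exceeds the upper bound $(1+\alpha)/2$ of [2], although that bound neglects the amplitude noise. There is no contradiction, because [2] ties the time resolution to $1/L$.

The exponents have a simple interpretation. A window of length $d$ measures the amplitude with relative variance of order $d^2+1/(Pd)$, and the phase with variance of order $d+1/(Pd)$. The best lengths are $P^{-1/3}$ and $P^{-1/2}$, which give pre-logs $1/3$ and $1/4$. With two samples per symbol the receiver can afford one window of each kind. With one sample it is optimal to use pairs of wide windows, each of which also yields a phase difference with pre-log $1/6$. The upper bounds show that, for $L\le1$ and $L\ge2$, no other filter shape and no mixing of symbols improves the pre-log.

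We have not closed the gap for $1<L<2$. It is largest at $L=7/5$, where it equals $1/15$. Other pulse shapes, and filters that adapt to the received signal, are not covered.

## VI. Conclusions

For Wiener phase noise with rectangular pulses, the best pre-log of a non-adaptive linear receiver has been found for every integer oversampling factor and for every fixed rate below the symbol rate. It is $5L/12$ up to the symbol rate and $7/12$ at every fixed rate of two or more. When the rate grows as $\mathsf{SNR}^\alpha$ with $\alpha>0$, it is $\min\{7/12+\alpha/2,3/4\}$.

## Appendix: Proof of Lemma 1

We identify $\mathbb C^N$ with $\mathbb R^{2N}$, with inner product $\langle\cdot,\cdot\rangle$, and set $\sigma^2=\gamma^2\delta/2\le1$. Note that $A^2\delta^3=1$. The plan is to cut time into blocks and to shift the phase within each block so that the term $T(us)$ is reproduced.

*1) Blocks.* In each interval of $\mathcal K$, leave a guard of length $\delta$ at both ends. Fill the rest from left to right with blocks, as long as a time of at least $2\delta$ remains. A block consists of a rising ramp of length $\delta$, a plateau of length $\tau_i\ge0$, and a falling ramp of length $\delta$. Number the blocks $1,\dots,n$ in time order. Let $\chi_i$ be the indicator of the plateau, and let $\psi_i$ be the trapezoid that is $1$ on the plateau, linear on the ramps and $0$ elsewhere.

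We generate the phase by using a fresh standard Wiener process on each ramp, plateau, guard and remaining piece. The $\tau_i$ will be stopping times, so the concatenation has the correct law by the strong Markov property. The drift $\beta'$ acts only within the guards or outside $\mathcal K$.

Write the two ramp increments of the phase as $\sigma(\omega_i+\xi_i)$ and $\sigma(\omega_i-\xi_i)$. Then $\omega_i$ and $\xi_i$ are independent standard Gaussians, independent of the Brownian bridges of the phase on the ramps. Let
$$R_i=1+2|\omega_i|+\sigma^{-1}(\text{largest modulus of these two bridges}),\qquad c_i=\frac1{100R_i^4}.$$
The $R_i$ are iid, with a fixed law that has all moments.

On block $i$, let $\hat s$ be the path that starts at the true value of $s$, follows the phase increments on the plateau, and is constant on the ramps. Then $s=\hat se^{jE}$, where $|E|\le\sigma(R_i+|\xi_i|)$ on the block and $E=\sigma(\omega_i+\xi_i)$ on the plateau.

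We define matrices $G_i$, starting from $G_0=\mathrm I$, and write $\|z\|_i^2=z^TG_i^{-1}z$. For a trial plateau length $\tau$, the vectors
$$p_i^0(\tau)=\sigma T(j\psi_i\hat s),\qquad q_i(\tau)=\sigma^2T(\chi_i\hat s)$$
are continuous in $\tau$ and do not involve the ramps of block $i$. Let $\tau_i$ be the first $\tau\ge0$ with
$$\|p_i^0(\tau)\|_{i-1}^2+\|q_i(\tau)\|_{i-1}^2\ge1,\tag{20}$$
or the largest $\tau$ that fits before the guard, whichever is smaller. At $\tau=\tau_i$ set
$$p_i=p_i^0-\omega_iq_i,\qquad H_i=p_ip_i^T+q_iq_i^T,\qquad G_i=G_{i-1}+c_iH_i .$$
If $\tau_i=0$, then $q_i=0$. Otherwise the left side of (20) is at most $1$ for all $\tau\le\tau_i$, and
$$\|q_i\|_{i-1}\le1,\qquad\|p_i\|_{i-1}^2+\|q_i\|_{i-1}^2\le R_i^2 .\tag{21}$$

Let $\mathcal G$ consist of all the random ingredients of $\Theta+\beta$ except the $\xi_i$. The variable $\xi_i$ enters the phase only through the term $\sigma\xi_i\psi_i$. Hence $\mathcal G$ determines the blocks, $\hat s$, $p_i$, $q_i$ and $G_i$, by a rule that does not depend on $(u,\beta,\rho)$. Given $\mathcal G$, the $\xi_i$ are iid standard Gaussians.

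*2) The number of blocks.* Every block except the last one of its interval satisfies (20). For such a block $\operatorname{tr}(G_{i-1}^{-1}H_i)\ge R_i^{-2}$, so
$$\log\det G_i-\log\det G_{i-1}\ge\log(1+c_iR_i^{-2}).$$
On the other hand, $c_iH_i\preceq p_i^0(p_i^0)^T+q_iq_i^T$. As the blocks are disjoint, Bessel's inequality gives $G_n\preceq(1+2A^2)\mathrm I$. The event $\{n\ge i\}$ is independent of $R_i$, so Wald's identity yields
$$\mathsf En\le CLM\log A,\qquad\mathsf E\sum_{i\le n}R_i^6\le CLM\log A.\tag{22}$$

*3) The term to be reproduced.* Let $r[u]=T(u\sum_i\chi_i\hat s)$. The time in $\mathcal K$ outside the plateaus is at most $2\delta n+4\delta M$, and $\tau_i$ is independent of $(\omega_i,\xi_i)$. Hence
$$\mathsf E\|T(us)-r[u]\|^2\le CA^2\varepsilon^2\delta(\mathsf En+M)\le C\delta^{-2}\varepsilon^2LM\log A.\tag{23}$$

For real $\alpha_i,\alpha_i'$, the definition of $G_n$ gives
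$$\Big\|\sum_i(\alpha_ip_i+\alpha_i'q_i)\Big\|_n^2\le\sum_i(\alpha_i^2+\alpha_i'^2)/c_i .$$
We also have
$$jq_i(\tau)=\sigma p_i^0(\tau)-\sigma^2T(j(\psi_i-\chi_i)\hat s),$$
where the functions $\psi_i-\chi_i$ have disjoint supports and $\sigma^4A^2\|\psi_i-\chi_i\|^2\le C$. It follows that, for complex $\zeta_i$ and $\tau\le\tau_i$,
$$\Big\|\sum_i\zeta_iq_i\Big\|_n^2\le C\sum_i|\zeta_i|^2R_i^6,\qquad\|\zeta_iq_i(\tau)\|_n\le C|\zeta_i| .$$
If plateau $i$ starts at time $t_i$, integration by parts gives
$$\sigma^2r[u_l]=\sum_iu_l(t_i+\tau_i)q_i-\sum_i\int_0^{\tau_i}u_l'(t_i+\tau)q_i(\tau)\,d\tau .$$
The second sum has $\|\cdot\|_n$-norm at most $CV_l$. The $g_l$ are orthonormal and independent of $\mathcal G$, so (22) gives
$$\Xi:=\mathsf E\|r[u]\|_n^2\le C\delta^{-2}\Big(\varepsilon^2LM\log A+\sum_lV_l^2\Big).\tag{24}$$

*4) Shifting the phase.* We use a backward recursion of the type familiar from linear-quadratic control. Set $r_n=r[u]$. For $i=n,\dots,1$, let
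$$y_i=G_i^{-1}r_i,\qquad m_i=c_iy_i^TH_iy_i,\qquad z_i=p_i-\xi_iq_i .$$
If $m_i>1$, put $i$ in a set $\mathcal J$, and set $v_i=0$ and $r_{i-1}=r_i-c_iH_iy_i$. Otherwise set
$$v_i=c_i\langle z_i,y_i\rangle,\qquad r_{i-1}=r_i-v_iz_i+\tfrac12v_i^2q_i .$$
The vector $r_i$ depends only on $(g,\mathcal G,\xi_{i+1}^n)$. Let $\mathsf E_i$ denote the average over $\xi_i$. We claim that
$$\mathsf E_i\|r_{i-1}\|_{i-1}^2\le\|r_i\|_i^2-m_i/2.\tag{25}$$

Write $r_{i-1}=G_{i-1}y_i+w$, and note that $\|G_{i-1}y_i\|_{i-1}^2=\|r_i\|_i^2-m_i$. If $i\in\mathcal J$ or $q_i=0$, then $w=0$ and (25) holds. In the remaining case,
$$w=-c_i(z_iz_i^T-H_i)y_i+\tfrac12v_i^2q_i,\qquad\mathsf E_i[z_iz_i^T]=H_i,\qquad\mathsf E_iv_i^2=c_im_i .$$
Since $c_i|\langle q_i,y_i\rangle|\le\sqrt{c_im_i}\le1/10$, we have $2\langle y_i,\mathsf E_iw\rangle\le m_i/10$. Any Gaussian vector satisfies $\mathsf E\|z\|^4\le3(\mathsf E\|z\|^2)^2$. With (21) and the Cauchy–Schwarz inequality, this gives
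$$\mathsf E_i\|w\|_{i-1}^2\le2c_i^2\,\mathsf E_i\big[\|z_i\|_{i-1}^2\langle z_i,y_i\rangle^2\big]+\tfrac12\mathsf E_iv_i^4\le6c_iR_i^2m_i+\tfrac32c_i^2m_i^2\le\frac{m_i}{10}.$$
This proves (25). Summing over $i$,
$$\mathsf E\|r_0\|^2+\tfrac12\mathsf E\sum_im_i\le\Xi,\qquad\mathsf E|\mathcal J|\le2\Xi.\tag{26}$$

Let $s'$ be the path obtained by replacing each $\xi_i$ with $\xi_i'=\xi_i+v_i$. On block $i$ this changes $E$ to $E'=E+\sigma v_i\psi_i$, and
$$s'-s=\hat s\big[j(E'-E)-\tfrac12\chi_i(E'^2-E^2)\big]+e_i,\qquad e_i=j\hat s\int_E^{E'}(e^{jy}-1-j\chi_iy)\,dy .$$
The map $T$ sends the first term to $v_iz_i-\frac12v_i^2q_i$.

Put $\bar R=2(R_i+|\xi_i|)$. Since $|v_i|\le1+|\xi_i|$, we have $|e_i|\le\sigma^3|v_i|\bar R^2$ on the plateau and $|e_i|\le\sigma^2|v_i|\bar R$ on the ramps. Thus
$$A^2\mathsf E_i\|e_i\|^2\le C\,\mathsf E_i[v_i^2\bar R^4]\le Cm_i .$$
The $e_i$ have disjoint supports, so $\mathsf E\|T\sum_ie_i\|^2\le C\Xi$. Collecting terms, we get $\mathbf Y=Ts'+\mathbf W'$, where
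$$\mathbf W'=\mathbf W+\sum_{i\in\mathcal J}c_iH_iy_i+\rho',\qquad\rho'=\rho+r_0+(T(us)-r[u])-T\sum_ie_i .$$
Likewise $S=s'+\sqrt\delta\,\widetilde W'$, where $\widetilde W'=\widetilde W+(s-s')/\sqrt\delta$.

*5) The relative entropy.* The pair $(\mathbf Y,S)$ is now a fixed function of $(\mathcal G,\xi',\mathcal J,\widetilde W',\mathbf W')$. Let $Q$ be its law when these variables are drawn as follows:

- $\mathcal G$ is generated with $\beta=0$, the $\xi_i'$ are iid standard Gaussians, and $\widetilde W'$ is white noise;
- each block belongs to $\mathcal J$ independently with probability $\delta$;
- $\mathbf W'$ is centered Gaussian with real covariance $\Gamma_{\mathcal J}/2$, where $\Gamma_{\mathcal J}=\mathrm I+\sum_{i\in\mathcal J}c_iH_i$.

We apply data processing and the chain rule, taking the blocks in decreasing order.

By the Cameron–Martin formula, $\mathcal G$ contributes $\int\beta'^2/(2\gamma^2)$.

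Each map $\xi_i\mapsto\xi_i'$ is affine and invertible. Hence $(g,\mathcal G,\xi_{i+1}',\dots,\xi_n')$ determines $y_i$, and thus whether $i\in\mathcal J$. The set $\mathcal J$ contributes at most $|\mathcal J|\log(1/\delta)+2\delta n$, and $2\delta n\le M$.

For $i\in\mathcal J$ we have $\xi_i'=\xi_i$, which contributes nothing. For $i\notin\mathcal J$, the variable $\xi_i'$ is conditionally $\mathcal N(\mu,(1-\nu)^2)$, with $\mu=c_i\langle p_i,y_i\rangle$ and $\nu=c_i\langle q_i,y_i\rangle$. Since $|\nu|\le1/10$, it contributes at most $2(\mu^2+\nu^2)\le m_i$.

The noise $\widetilde W'$ contributes $\|s-s'\|^2/\delta\le C\sum_iv_i^2$, whose mean is at most $C\Xi$.

Finally, $\mathbf W'$ is conditionally Gaussian with real covariance $\mathrm I/2$ and mean $\bar w=\rho'+\sum_{i\in\mathcal J}c_iH_iy_i$. It contributes at most
$$\tfrac12\log\det\Gamma_{\mathcal J}+\bar w^T\Gamma_{\mathcal J}^{-1}\bar w\le|\mathcal J|\log(1+2A^2)+\|\rho'\|^2+\sum_{i\in\mathcal J}m_i .$$

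Adding these contributions and using (23), (24) and (26) proves the lemma. ∎
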